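\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\as}{\overset{a.s.}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Strong consistency of replicated batch means\\ without a strong invariance principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replicated batch means (RBM) estimator combines parallel Markov chains to estimate the limiting covariance matrix of a Monte Carlo average. \cite{GV} proved its strong consistency by coupling each chain with a Brownian motion through a multivariate strong invariance principle. We replace their argument, together with the invariance principle beneath it, by three short lemmas and one algebraic identity. The inputs are the standard $\alpha$-mixing inequality, the ergodic theorem, and the maximal inequality for nonnegative supermartingales. No Gaussian approximation is made and no law of the iterated logarithm is quoted. In a separate argument, the same lemmas show that one hypothesis of the theorem, consistency of the single-chain estimators, follows from the others.
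\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) is now routinely run as several chains in parallel, and the error of the pooled average must be estimated from their joint output. When that estimate decides the length of the run, the justification of the stopping rule calls for almost sure convergence \citep{GW}. This paper gives an elementary proof of such convergence.

Consider a target distribution $F$, an $\mathbb{R}^p$-valued function $h$ with mean $\mu$ under $F$, and $m$ copies $\{X_{k,t}\}_{t \ge 1}$, $k = 1, \dots, m$, of a process with stationary distribution $F$. Put $Y_{k,t} = h(X_{k,t})$ and
\[
\hat\mu_k = \frac1n \sum_{t=1}^n Y_{k,t}, \qquad \hat\mu = \frac1m \sum_{k=1}^m \hat\mu_k, \qquad \Sigma = \lim_{n \to \infty} n \Var_F(\hat\mu_k).
\]
Under the assumptions below, $\Sigma$ is the covariance matrix in the central limit theorem for $\hat\mu_k$ \citep[see][]{Jones}. From one chain it is commonly estimated by batch means (BM) \citep{CS, Dam, VFJ}. For several chains and $p=1$, \cite{AA} proposed replicated batch means (RBM). \cite{GV} extended RBM to vector-valued $\alpha$-mixing output, and their first main result is its strong consistency.

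They observe that RBM differs from the average of the single-chain estimators essentially only in its centering. The difficulty is then to bound $\hat\mu_k - \mu$ almost surely at the iterated logarithm scale. They do so with a strong invariance principle (SIP) and path estimates for Brownian motion \citep{CR}. The SIP is taken from \cite{KP} in an early version of their paper and from \cite{BV} in the revised one. The latter rests in turn on wide-sense regeneration, moment bounds for tours, and the Gaussian approximation of \cite{LL}. One could instead quote a law of the iterated logarithm for dependent sequences \citep{OY, HS}, but this would again leave the work inside a citation.

We keep the observation about centering and prove the bound directly. Since its constant is irrelevant, it follows from the inequality $e^{y - y^2/2} \le 1 + y + y^2/2$ applied to a martingale, with no coupling, regeneration, blocking, or truncation. The devices are known, and we include their short proofs. The martingale is that of \cite{Gordin}, which \cite{HS} used for iterated logarithm laws. The exponential supermartingale is Lemma~B.1 of \cite{BT}; see also \cite{Delyon}. Tuning its parameter along geometric scales is classical \citep[see][]{DKL}. For lag-window variance estimators, martingales replace strong approximation in \cite{Atchade} and \cite{AC}. We borrow their splitting of a quadratic form into its diagonal and a martingale in Appendix~\ref{app:bm}.

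Section~\ref{sec:bm} defines the estimators and states the results, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:disc} concludes. All proofs are in the appendix.

\section{Batch-means estimators}
\label{sec:bm}

For an integer batch size $1 \le b \le n/2$, let $a = \lfloor n/b \rfloor$ be the number of batches. We do not need $b$ to divide $n$, and limits may be taken along any infinite set of sample sizes. The batch means and the BM estimator of chain $k$ are
\[
\bar Y_{k,l} = \frac1b \sum_{t=1}^{b} Y_{k,(l-1)b+t}, \qquad
\hat\Sigma_{k,b} = \frac{b}{a-1} \sum_{l=1}^{a} (\bar Y_{k,l} - \hat\mu_k)(\bar Y_{k,l} - \hat\mu_k)^T .
\]
Their average is $\hat\Sigma_{A,b} = m^{-1} \sum_k \hat\Sigma_{k,b}$.

\subsection{Replicated batch-means estimator}

RBM centers every batch at the pooled mean:
\[
\hat\Sigma_{R,b} = \frac{b}{am-1} \sum_{k=1}^m \sum_{l=1}^{a} (\bar Y_{k,l} - \hat\mu)(\bar Y_{k,l} - \hat\mu)^T .
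\]
Given batch sizes $b_n$ and constants $r \ge 1$ and $0 \le c < 1$, its lugsail version \citep{VF} is
\[
\hat\Sigma_{R,L} = \frac{1}{1-c} \hat\Sigma_{R,b_n} - \frac{c}{1-c} \hat\Sigma_{R,\lfloor b_n/r \rfloor}.
\]
Let $\alpha(n)$ be the supremum of $|P(A \cap B) - P(A)P(B)|$ over all $t$, all events $A$ determined by the stationary process up to time $t$, and all events $B$ determined by it from time $t+n$ on. The following assumptions are those of \cite{GV}.

\begin{ass}
\label{ass:mix}
There are $\delta, \epsilon > 0$ for which each stationary process $\{X_{k,t}\}$ has $\E_F \|Y_{k,1}\|^{2+\delta+\epsilon} < \infty$ and $\alpha(n) = o\big(n^{-(2+\delta)(1 + (2+\delta)/\epsilon)}\big)$.
\end{ass}

\begin{ass}
\label{ass:b}
Both $b_n$ and $n/b_n$ are nondecreasing and tend to infinity.
\end{ass}

The processes need not be Markov. If they are Harris ergodic Markov chains, the three theorems below also hold from arbitrary starting values (Remark~\ref{rem:start}).

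\subsection{Main results}

Our target is Theorem~3 in the revised version of \cite{GV}.

\begin{theorem}[Gupta and Vats]
\label{thm:main}
Let Assumptions~\ref{ass:mix} and~\ref{ass:b} hold. Suppose that $(b_n \log\log n)/n \to 0$ and that $\hat\Sigma_{k,b_n} \as \Sigma$ for each $k$. Then $\hat\Sigma_{R,L} \as \Sigma$.
\end{theorem}

Consistency passes from BM to RBM through the following estimate, proved in Appendix~\ref{app:rbm}.

\begin{theorem}
\label{thm:transfer}
Under Assumption~\ref{ass:mix}, with probability one and uniformly in $1 \le b \le n/2$,
\[
\hat\Sigma_{R,b} = \frac{m(a-1)}{am-1}\, \hat\Sigma_{A,b} + O\left( \frac{b \log\log n}{n} \right).
\]
\end{theorem}

The lugsail estimator involves two batch sizes. The original proof treats $b_n$ and leaves $\lfloor b_n/r \rfloor$ implicit, so it takes single-chain consistency to hold at both. On that reading, Theorem~\ref{thm:main} is immediate from Theorem~\ref{thm:transfer}, and our proof ends with Appendix~\ref{app:rbm}.

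The hypothesis as printed mentions only $b_n$. To cover that reading too, Appendix~\ref{app:bm} shows that the hypothesis can be deleted. This step has no counterpart in the original proof.

\begin{theorem}
\label{thm:bm}
Let Assumption~\ref{ass:mix} hold. If $b_n \to \infty$ and $(b_n \log\log n)/n \to 0$, then $\hat\Sigma_{k,b_n} \as \Sigma$ for each $k$.
\end{theorem}

\section{Example}
\label{sec:ex}

Take the Gibbs sampler studied by \cite{GV} for a centered bivariate normal target with unit variances and correlation $\rho \in (-1,1)$. With $\phi = \rho^2$, its first coordinate satisfies $Y_t = \phi Y_{t-1} + e_t$ for independent $e_t \sim N(0, 1-\phi^2)$. The decomposition in Lemma~\ref{lem:gordin} below reads
\[
\sum_{t=1}^n Y_t = \sum_{t=1}^n \frac{e_t}{1-\phi} + \frac{\phi}{1-\phi}(Y_0 - Y_n).
\]
The martingale increments $e_t/(1-\phi)$ have variance $(1+\rho^2)/(1-\rho^2)$, which is $\Sigma_{11}$.

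Their simulations use batch sizes of order $n^{1/3}$ and $n^{1/2}$. For $b_n = \lfloor n^\nu \rfloor$, the SIP criterion for single-chain consistency in \citet[Section~3.1]{BV} requires $\nu > \max\{2/(2+\delta), 1/2\}$ and covers neither choice. Theorems~\ref{thm:transfer} and~\ref{thm:bm} give $\hat\Sigma_{R,L} \as \Sigma$ for every $0 < \nu < 1$.

\section{Discussion}
\label{sec:disc}

An SIP describes the whole path of the partial sums, whereas comparing RBM with BM requires only their order of magnitude. One exponential inequality supplies this. Our consistency proofs use neither independence between the chains nor the monotonicity in Assumption~\ref{ass:b}.

The centering identity behind Theorem~\ref{thm:transfer} also shortens the bias calculations of \cite{GV}; see Appendix~\ref{app:bias}. We do not revisit their variance expansion.

\appendix

\section{Preliminaries}

Subtracting $\mu$ changes none of the covariance estimators, so let $\mu = 0$. Fix a chain $k$ and a vector $v \in \mathbb{R}^p$, and write $Y_t = v^T Y_{k,t}$ and $S_n = \sum_{t=1}^n Y_t$. Extend $\{Y_t\}$ to a stationary sequence indexed by $\mathbb{Z}$. Its mixing coefficients are at most $\alpha(n)$, so it is ergodic. Let $\F_t = \sigma(Y_i : i \le t)$ and $\E_t = \E(\,\cdot \mid \F_t)$, and let $\|\cdot\|_s$ denote the $L^s$ norm. In almost sure statements, the constant in $O(\cdot)$ may depend on the sample path.

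We use the standard mixing inequality \citep[Lemma~2.1]{McLeish}: if $U$ is a function of $(Y_i, Y_{i+1}, \dots)$ with $i \ge 1$, then
\begin{equation}
\label{eq:mix}
\|\E_0 U - \E U\|_{s_1} \le 6\, \alpha(i)^{1/s_1 - 1/s_2} \|U\|_{s_2}, \qquad 1 \le s_1 \le s_2 .
\end{equation}
With $q = 2+\delta+\epsilon$, Assumption~\ref{ass:mix} gives $Y_0 \in L^q$ and $\alpha(n) = O(n^{-\theta})$, where $1/\theta = 1/(2+\delta) - 1/q$. Fix $s$ with $2 < s < \min\{2+\delta, 8/3\}$. Then $\theta(1/s - 1/q) > 1$, and in particular $\theta > 2$.

\begin{lemma}
\label{lem:gordin}
There are stationary ergodic adapted sequences $\{D_t\}$ and $\{Z_t\}$ in $L^s$ with $\E_{t-1} D_t = 0$ and
\[
S_n = M_n + Z_0 - Z_n, \qquad \text{where } M_n = \sum_{t=1}^n D_t .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mix}, $\|\E_0 Y_i\|_s = O(i^{-\theta(1/s - 1/q)})$ is summable, so $Z_t = \sum_{i \ge 1} \E_t Y_{t+i}$ converges in $L^s$. Since $\E_{t-1}(Y_t + Z_t) = Z_{t-1}$, we may take $D_t = Y_t + Z_t - Z_{t-1}$. Both are fixed functions of $(Y_t, Y_{t-1}, \dots)$, hence stationary and ergodic.
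\end{proof}

Put $W_t = D_t^2 + \E_{t-1} D_t^2$ and $V_n = \sum_{t=1}^n W_t$. By the ergodic theorem, $V_n = O(n)$ almost surely.

\begin{lemma}
\label{lem:exp}
Let $H_t$ be $\F_{t-1}$-measurable for each $t$, and let $\lambda, x > 0$ be constants. With probability at least $1 - 2e^{-x}$,
\[
\Big| \sum_{t=1}^n H_t D_t \Big| \le \frac{\lambda}{2} \sum_{t=1}^n H_t^2 W_t + \frac{x}{\lambda} \qquad \text{for all } n.
\]
\end{lemma}

\begin{proof}
For real $y$ we have $e^{y - y^2/2} \le 1 + y + y^2/2$, because
\[
e^{-y + y^2/2}(1 + y + y^2/2) \ge (1 - y + y^2/2)(1 + y + y^2/2) = 1 + y^4/4 .
\]
Taking $y = \lambda H_t D_t$ gives $\E_{t-1} e^{y - y^2/2} \le 1 + \E_{t-1} y^2/2 \le \exp(\E_{t-1} y^2/2)$. Thus
\[
\exp\Big\{ \sum_{t=1}^n \big( \lambda H_t D_t - \lambda^2 H_t^2 W_t/2 \big) \Big\}
\]
is a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that it ever exceeds $e^x$ is at most $e^{-x}$. Repeat with $-H_t$.
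\end{proof}

\begin{lemma}
\label{lem:growth}
Almost surely, $S_n^2 = O(n \log\log n)$.
\end{lemma}

\begin{proof}
For $j \ge 2$, apply Lemma~\ref{lem:exp} with $H_t = 1$, $\lambda = (2^{-j} \log j)^{1/2}$ and $x = 2 \log j$. The failure probabilities $2j^{-2}$ are summable. By Borel--Cantelli, almost surely for all large $j$,
\[
\max_{n \le 2^j} |M_n| \le \frac{\lambda}{2} V_{2^j} + \frac{2 \log j}{\lambda} = O\big( \sqrt{2^j \log j} \big).
\]
Finally, $Z_n^2 \le \sum_{t=1}^n Z_t^2 = O(n)$ by the ergodic theorem.
\end{proof}

\subsection{Strong consistency of RBM}
\label{app:rbm}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $G_k = b \sum_{l=1}^a \bar Y_{k,l} \bar Y_{k,l}^T$, and let $\tilde\mu_k$ be the mean of $Y_{k,1}, \dots, Y_{k,ab}$. For any $z \in \mathbb{R}^p$,
\begin{equation}
\label{eq:center}
b \sum_{l=1}^a (\bar Y_{k,l} - z)(\bar Y_{k,l} - z)^T = G_k + ab \big( zz^T - z \tilde\mu_k^T - \tilde\mu_k z^T \big).
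\end{equation}
Apply Lemma~\ref{lem:growth} to every coordinate of every chain. Since $n/2 \le ab \le n$, the vectors $\tilde\mu_k$, $\hat\mu_k$ and $\hat\mu$ are all $O(\sqrt{(\log\log n)/n})$, uniformly in $b$. Taking $z = \hat\mu_k$ and then $z = \hat\mu$ yields
\begin{equation}
\label{eq:both}
(a-1) \hat\Sigma_{k,b} = G_k + O(\log\log n), \qquad
(am-1) \hat\Sigma_{R,b} = \sum_{k=1}^m G_k + O(\log\log n).
\end{equation}
Eliminate the $G_k$ and divide by $am - 1 \ge n/(4b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b$ be $b_n$ or $\lfloor b_n/r \rfloor$. In either case $b \to \infty$, $a \to \infty$ and $(b \log\log n)/n \to 0$. Also $\hat\Sigma_{A,b} \as \Sigma$. This is the single-chain hypothesis; if that is assumed for $b_n$ only, Theorem~\ref{thm:bm} supplies it for $\lfloor b_n/r \rfloor$. Theorem~\ref{thm:transfer} now gives $\hat\Sigma_{R,b} \as \Sigma$, and so $\hat\Sigma_{R,L} \as (\Sigma - c\Sigma)/(1-c) = \Sigma$.
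\end{proof}

\begin{remark}
\label{rem:start}
Let the chains be Harris ergodic with kernel $K$. The conclusions of Lemma~\ref{lem:growth} and Theorem~\ref{thm:bm} concern one chain and are unaffected by altering finitely many $Y_{k,t}$. For the latter, such an alteration changes $(v^T \hat\Sigma_{k,b} v)^{1/2}$ by $O(n^{-1/2})$. So both are tail events. The probability of a tail event from a starting point $x$ differs from its stationary probability by at most $\|K^t(x, \cdot) - F\|_{TV}$ for every $t$, and this tends to zero. Hence both conclusions, and with them all three theorems, hold from any start.
\end{remark}

\subsection{Strong consistency of BM}
\label{app:bm}

Here we also use a standard consequence of Burkholder's inequality \citep{Burk}: martingale differences $\xi_1, \dots, \xi_u$ satisfy
\begin{equation}
\label{eq:burk}
\|\xi_1 + \dots + \xi_u\|_\kappa \le C_\kappa\, u^{1/\min\{\kappa, 2\}} \max_i \|\xi_i\|_\kappa, \qquad 1 < \kappa < \infty.
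\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
By polarization it suffices to treat $Y_t = v^T Y_{k,t}$. Lemma~\ref{lem:gordin} shows that $\sigma^2 := v^T \Sigma v = \E D_1^2$. Write $b = b_n$ and $\gamma = 1 - 2/s \in (0, 1/4)$, and let $N = 2^j$ satisfy $N/2 < n \le N$. Whenever failure probabilities are summable in $j$, we apply Borel--Cantelli and take $j$ large.

\medskip\noindent
\emph{Step 1: reduction to a martingale.}
By \eqref{eq:both}, we must show that the vector $(S_{(l+1)b} - S_{lb})_{0 \le l < a}$ has squared length $\sigma^2 n + o(n)$. Replacing $S$ by $M$ changes its length by $o(\sqrt n)$, since H\"older's inequality and the ergodic theorem give
\[
\sum_{l=0}^a Z_{lb}^2 \le (a+1)^\gamma \Big( \sum_{t=0}^n |Z_t|^s \Big)^{1-\gamma} = O(n b^{-\gamma}).
\]
For $0 \le y \le b$, define
\[
Q_y = \sum_{l=0}^{a-1} (M_{lb+y} - M_{lb})^2, \qquad P_y = \sum_{l=0}^{a-1} \sum_{t=lb+1}^{lb+y} D_t^2 .
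\]
The goal is $Q_b = \sigma^2 n + o(n)$. Since $ab \sim n$, the ergodic theorem gives $P_b = \sigma^2 n + o(n)$, so we need $Q_b - P_b = o(N)$.

Put $H_t = M_{t-1} - M_{lb}$ for $lb < t \le (l+1)b$. Expanding the squares gives $Q_y - P_y = 2 \sum_{l < a} \sum_{t=lb+1}^{lb+y} H_t D_t$. For each fixed $b, y, \lambda, x$, Lemma~\ref{lem:exp} shows that with probability at least $1 - 2e^{-x}$, for all $a$,
\begin{equation}
\label{eq:QP}
|Q_y - P_y| \le \lambda \sum_{t=1}^{ab} H_t^2 W_t + \frac{2x}{\lambda}.
\end{equation}

\medskip\noindent
\emph{Step 2: $V$ grows evenly.}
Let $u = \lceil N^{1/2} j^{-4} \rceil$ and $w = u^2 \sim N j^{-8}$. The \emph{cells} $((i-1)w, iw]$, $1 \le i \le j^8$, cover $(0, N]$. We claim that almost surely, for large $j$,
\begin{equation}
\label{eq:cells}
V_{iw} - V_{(i-1)w} \le (2\sigma^2 + 1) w \qquad \text{for all } i \le j^8 .
\end{equation}
Let $g = \lceil \sqrt u \rceil$ and $T = S_u - S_g$. Lemma~\ref{lem:gordin} and \eqref{eq:burk} give $\|M_u - T\|_2 = O(u^{1/4})$ and $\|T\|_s = O(u^{1/2})$, so $\|M_u^2 - T^2\|_1 = O(u^{3/4})$. By \eqref{eq:mix} and $\theta > 2$,
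\[
\|\E_0 T^2 - \E T^2\|_1 \le 6 \alpha(g)^\gamma \|T\|_s^2 = O(u^{1-\gamma}).
\]
As $\E_0 V_u = 2 \E_0 M_u^2$ and $\E M_u^2 = \sigma^2 u$, it follows that $\|\E_0 V_u - 2\sigma^2 u\|_1 = O(u^{1-\gamma})$.

Now $V_w$ is the sum of the $u$ blocks $U_i = V_{iu} - V_{(i-1)u}$, each with $L^{s/2}$ norm $O(u)$. Applying \eqref{eq:burk} with $\kappa = s/2$ to $U_i - \E_{(i-1)u} U_i$, and using stationarity, we obtain
\[
\|V_w - 2\sigma^2 w\|_1 \le O(u^{2/s} \cdot u) + u \|\E_0 V_u - 2\sigma^2 u\|_1 = O(w u^{-\gamma}).
\]
By Markov's inequality, \eqref{eq:cells} fails with probability $O(j^8 u^{-\gamma})$, which is summable.

\medskip\noindent
\emph{Step 3: oscillations.}
Let $\Delta(d)$ be the maximum of $|M_{t'} - M_t|$ over $0 \le t < t' \le N$ with $t' - t \le d$. For each pair of integers $0 \le t < N$ and $w \le d \le N$, apply Lemma~\ref{lem:exp} with weight $1$ after time $t$ and $0$ otherwise, $\lambda = \sqrt{j/d}$, and $x = 2j$. The total failure probability is at most $2 \cdot 4^j e^{-2j}$, which is summable. Since $V_{t'} - V_t = O(d)$ by \eqref{eq:cells},
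\begin{equation}
\label{eq:osc}
\Delta(d)^2 = O(jd) \qquad \text{uniformly in } w \le d \le N .
\end{equation}

\medskip\noindent
\emph{Step 4: the case $b \le N j^{-3}$.}
By \eqref{eq:osc} with $d = \lceil N j^{-3} \rceil$, we have $\sum_{t \le ab} H_t^2 W_t \le \Delta(d)^2 V_N = O(N^2 j^{-2})$. Use \eqref{eq:QP} for all such $b$, with $y = b$, $\lambda = j^{3/2}/N$ and $x = j$. The total failure probability is at most $2Ne^{-j}$, which is summable, and we get $|Q_b - P_b| = O(N j^{-1/2})$.

\medskip\noindent
\emph{Step 5: the case $b > N j^{-3}$.}
Now $a \le j^3$. Keep $a$ fixed and round $b$ down to a multiple of $w$. Each batch endpoint moves by at most $j^3 w$, so still $ab \sim n$, and $\sqrt{Q_b}$ changes by at most $2\sqrt a\, \Delta(j^3 w) = O(\sqrt{N/j})$. We may therefore assume that $w$ divides $b$.

Let $Q^*$ be the maximum of $Q_y$ over multiples $y$ of $w$ in $[0, b]$. For such $y < b$ and $t$ in the cell $(lb+y, lb+y+w]$, we have $H_t^2 \le 2(M_{lb+y} - M_{lb})^2 + 2\Delta(w)^2$. Summing over cells with \eqref{eq:cells} and \eqref{eq:osc} gives
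\[
\sum_{t=1}^{ab} H_t^2 W_t = O(b) \big( Q^* + a \Delta(w)^2 \big) = O(b)(Q^* + N).
\]
There are at most $j^{16}$ pairs $(b, y)$ of positive multiples of $w$ with $y \le b \le N$. Use \eqref{eq:QP} for each, with $x = 18 \log j$ and $\lambda = \eta/b$, where $\eta = \sqrt{(b \log j)/N}$. The total failure probability is at most $2j^{-2}$, and uniformly over these pairs,
\[
|Q_y - P_y| = O(\eta)(Q^* + N).
\]
The hypothesis $(b_n \log\log n)/n \to 0$ gives $\eta \to 0$. Since $P_y \le V_N = O(N)$, maximizing over $y$ shows that $Q^* = O(N)$. Taking $y = b$ then gives $Q_b - P_b = o(N)$.
\end{proof}

\subsection{Bias of RBM}
\label{app:bias}

This subsection is not needed for consistency. Let the chains be stationary and independent, and let $n = ab$. With $R_i = \Cov_F(Y_{1,1}, Y_{1,1+i})$, put
\[
\Sigma_{(t)} = \frac1t \Var\Big( \sum_{i=1}^t Y_{1,i} \Big) = R_0 + \sum_{i=1}^{t-1} \Big( 1 - \frac it \Big)(R_i + R_i^T).
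\]
Summing \eqref{eq:center} over $k$ with $z = \hat\mu$ gives $(am-1) \hat\Sigma_{R,b} = \sum_k G_k - mn \hat\mu \hat\mu^T$, whose mean is $am \Sigma_{(b)} - \Sigma_{(n)}$. The case $m = 1$ gives the mean of $\hat\Sigma_{A,b}$. Therefore
\[
\E \hat\Sigma_{R,b} = \Sigma_{(b)} - \frac{\Sigma_{(n)} - \Sigma_{(b)}}{am-1}, \qquad
\E \big[ \hat\Sigma_{R,b} - \hat\Sigma_{A,b} \big] = \frac{a(m-1)}{am-1} \cdot \frac{\Sigma_{(n)} - \Sigma_{(b)}}{a-1}.
\]
The diagonal of the second formula is the bias comparison in Theorem~6 of \cite{GV}. By \eqref{eq:mix} and H\"older's inequality, $\|R_i\| = O(i^{-\theta(1 - 2/q)})$ with $\theta(1 - 2/q) > 2$. Hence $\Sigma_{(t)} = \Sigma + \Gamma/t + o(1/t)$, where $\Gamma = -\sum_{i \ge 1} i (R_i + R_i^T)$. By the first formula, $\hat\Sigma_{R,b}$ has bias $\Gamma/b + o(1/b)$ as $a, b \to \infty$.

\end{document}
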